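# Detecting static arbitrage on one basket with few options, up to a wider bid-ask spread

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study static arbitrage between one basket and its $n$ components. Calls of a single maturity are quoted at all strikes, and the bid and ask curves of each underlying are those of two probability laws. We show that if no arbitrage uses at most $k(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$ options on each underlying, then a joint pricing model exists once the bid laws are shrunk toward the forwards by the factor $1-\varepsilon$. This number does not depend on $n$, the weights, or the laws. Explicit tests with one call and one put per underlying suffice if the out-of-the-money bids are divided by 11. Consequently, the sharp lower bound on a basket call in the widened market is matched, at the original quotes, by sub-replicating portfolios with boundedly many options per asset. Polynomial growth in $1/\varepsilon$ is necessary, and no such bound holds for two baskets.

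*Keywords:* Option pricing, basket options, arbitrage bounds, bid-ask spreads, joint mixability

## 1. Introduction

Static-arbitrage bounds describe what quoted option prices imply about another claim when no model is assumed. For a European basket call the upper bound is well understood (d'Aspremont and El Ghaoui (2006); Hobson, Laurence, and Wang (2005b)). Peña, Vera, and Zuluaga (2012) gave a linear-size description of all super-replicating portfolios, which allows the bound to be computed from bid and ask prices. They point out that sub-replication is of a different nature. Their DJX example also raises a broader question. Options trade on the index as well as on its components, and comparing the index quotes with the upper bound is only one test of their consistency. Which other tests are needed?

Without spreads, no simple answer is available. The lower bound is known for two assets (Hobson, Laurence, and Wang (2005a)) and for a forward and one call per asset (Peña, Vera, and Zuluaga (2010)). In general, consistency asks whether random variables with given laws can have a constant sum. This is the *joint mixability* problem, which is NP-hard for discrete data (Haus (2015)). Exact results for it, and for lower bounds, rely on shape assumptions such as monotone densities (Bernard, Jiang, and Wang (2014); Jakobsons, Han, and Wang (2016); Wang and Wang (2016)). Otherwise one turns to numerical methods (Neufeld, Papapantoleon, and Xiang (2023); Abou Daya, Bernard, and Vanduffel (2026)).

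In this article we show that an arbitrarily small additional spread removes the need for complicated tests. We consider one basket and one maturity, with bid and ask curves generated by laws with finite means. If an arbitrage survives shrinking the bid laws by the factor $1-\varepsilon$, then the original market has an arbitrage with $O(\varepsilon^{-2}\log(1/\varepsilon))$ options per underlying (Theorem 1). One call and one put per underlying suffice up to an absolute constant (Theorem 2). No shape assumption is made, and the errors are relative ones that apply at all strikes simultaneously, including the far tails. To our knowledge, these are the first approximate characterizations of joint mixability that are uniform over all integrable marginals and all $n$.

There are two consequences for lower bounds. Up to the same widening, the bound is achieved with boundedly many options per asset (Corollary 3). Moreover, after the out-of-the-money bids are divided by 22, a single model makes the basket less risky, in convex order, than every model of the original market does (Corollary 4). We also give a condition under which the upper bound is exactly the only test needed: the bid laws of the components must have short supports relative to the spread on the basket (Theorem 5).

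These results are structural, and we make no claim about running times. They concern full bid and ask curves, so a finite table of quotes must first be completed to such curves. The exponent 2 and the constant 11 are not claimed to be optimal.

Section 2 describes the market and states the results. Section 3 shows by examples that at least order $\varepsilon^{-1/2}$ options are needed, and that Theorem 1 fails for two baskets. The proofs are collected in Section 4.

## 2. Static arbitrage with bid-ask spreads

Assume that the interest rate is zero. Asset $i$ has terminal price $s_i$, forward price $F_i$, and basket weight $\omega_i\neq0$. Put
$$x_i=\omega_i(s_i-F_i),\quad i=1,\dots,n,\qquad x_0=-(x_1+\dots+x_n).$$
The $n+1$ *underlyings* $x_0,\dots,x_n$ then play symmetric roles on the hyperplane
$$H=\Big\{x\in\mathbb R^{n+1}:\sum_{i=0}^n x_i=0\Big\}.$$
Up to cash and forwards, an option on an asset or on the basket is a multiple of a call $(x_i-t)^+$.

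We call a random variable, or its law, *centered* if it is integrable with mean zero. Its *call function* is $C_X(t)=\mathbb E(X-t)^+$. For centered laws we write $X\preceq X'$ if $C_X\le C_{X'}$. This is the convex order.

The quotes are given by centered laws $B_i\preceq A_i$, $i=0,\dots,n$, as in the bid-ask model of Liang, Nutz, Sheng, and Tissot-Daguette (2026). The call $(x_i-t)^+$ can be sold at $C_{B_i}(t)$ and bought at $C_{A_i}(t)$. Cash and forwards trade without a spread. The case $A_i=B_i$ is allowed.

A *portfolio* consists of convex piecewise linear functions $u_i$ (the long positions) and $v_i$ (the short positions), each with finitely many kinks. Its payoff and cost are
$$\sum_i\big(u_i(x_i)-v_i(x_i)\big)\qquad\text{and}\qquad\sum_i\big(\mathbb E u_i(A_i)-\mathbb E v_i(B_i)\big).$$
The number of options on underlying $i$ is the total number of kinks of $u_i$ and $v_i$. By moving affine terms into $u_i$, we may always assume $v_i\ge0$ and $v_i(0)=0$.

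An *arbitrage* is a portfolio with negative cost whose payoff is nonnegative on $H$. A *model* is a random vector $Y$ in $H$ with $B_i\preceq Y_i\preceq A_i$ for all $i$. A model rules out arbitrage. Since $Y_i\preceq A_i$ confines $Y_i$ to the closed convex hull of the support of $A_i$, our models have nonnegative asset prices whenever the ask laws do.

### 2.1. Arbitrages with few options

We widen the spread by replacing $B_i$ with $\lambda B_i$, where $\lambda<1$. This multiplies the normal implied volatility of each bid by $\lambda$, at the correspondingly scaled strike.

**Theorem 1.** *For each $\varepsilon\in(0,1/2]$ there is an integer $k(\varepsilon)=O(\varepsilon^{-2}\log(1/\varepsilon))$ with the following property. Let $n\ge1$ and centered laws $B_i\preceq A_i$, $i=0,\dots,n$, be given. If there is no arbitrage with at most $k(\varepsilon)$ options on each underlying, then there is a random vector $Y$ in $H$ with*
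$$(1-\varepsilon)B_i\preceq Y_i\preceq A_i,\qquad i=0,\dots,n.$$

For a constant factor, the tests can be written down. Given $r\in\mathbb R^{n+1}_+$, let $r_{-i}=\sum_{j\ne i}r_j$. Then
$$\sum_i(x_i-r_{-i})^+\le\sum_j(-x_j-r_j)^+\qquad\text{for all }x\in H.\tag{1}$$
Indeed, if $S=\{i:x_i>r_{-i}\}$ is nonempty, then $\sum_{i\in S}r_{-i}\ge\sum_{j\notin S}r_j$, so the left side is at most $\sum_{j\notin S}(-x_j-r_j)$. Absence of arbitrage therefore requires
$$\sum_i\mathbb E(\sigma B_i-r_{-i})^+\le\sum_j\mathbb E(-\sigma A_j-r_j)^+,\qquad r\in\mathbb R^{n+1}_+,\ \sigma=\pm1.\tag{2}$$
Necessary conditions with two kinks per variable are familiar from the dual bounds of Embrechts and Puccetti (2006); see also Bernard et al. (2014). The new point is that (2) is always sufficient up to a constant.

**Theorem 2.** *Assume that centered laws $B_i\preceq A_i$ satisfy (2). Then there is a random vector $Y$ in $H$ such that, for all $i$, $Y_i\preceq A_i$ and*
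$$\mathbb E(\sigma Y_i-t)^+\ge\tfrac1{11}\,\mathbb E(\sigma B_i-t)^+,\qquad t\ge0,\ \sigma=\pm1.$$
*In particular, $B_i/11\preceq Y_i\preceq A_i$.*

### 2.2. Lower bounds on a basket call

Suppose now that only the components $i=1,\dots,n$ are quoted. The sharp lower bound with bid laws $\lambda B_i$ is
$$\ell(\kappa;\lambda)=\inf\Big\{\mathbb E\Big(\sum_{i=1}^nY_i-\kappa\Big)^+:\ \lambda B_i\preceq Y_i\preceq A_i\Big\}.$$
Let $\ell_k(\kappa)$ be the supremum of the proceeds $\sum_i(\mathbb Ev_i(B_i)-\mathbb Eu_i(A_i))$ over all portfolios with at most $k$ options per asset such that $\sum_i(v_i-u_i)(x_i)\le(\sum_ix_i-\kappa)^+$ on $\mathbb R^n$.

**Corollary 3.** *For all $\kappa\in\mathbb R$ and $\varepsilon\in(0,1/2]$,*
$$\ell(\kappa;1-\varepsilon)\le\ell_{2k(\varepsilon)}(\kappa)\le\ell(\kappa;1)\qquad\text{and}\qquad\ell(\kappa;1/11)\le\ell_3(\kappa)\le\ell(\kappa;1).$$

For two given marginals, one coupling attains the lower bound at every strike. For three or more, such a coupling need not exist (Bernard et al. (2014)). A constant widening provides a substitute.

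**Corollary 4.** *There are random variables $Y_i\preceq A_i$, $i=1,\dots,n$, with $\mathbb E(\sigma Y_i-t)^+\ge\frac1{22}\mathbb E(\sigma B_i-t)^+$ for all $t\ge0$ and $\sigma=\pm1$, such that*
$$Y_1+\dots+Y_n\preceq X_1+\dots+X_n$$
*for every random vector $X$ with $B_i\preceq X_i\preceq A_i$.*

### 2.3. Diversified baskets

The cost of super-replicating a basket call with calls bought at the ask prices is
$$\overline C(t)=\inf\Big\{\sum_{i=1}^nC_{A_i}(t_i):\ t_1+\dots+t_n=t\Big\}.\tag{3}$$
It is the call function of the sum of $A_1,\dots,A_n$ under their comonotonic coupling (Hobson et al. (2005b)).

**Theorem 5.** *Assume that each of $B_1,\dots,B_n$ is supported in an interval of length $h>0$, and that the spread on basket calls satisfies*
$$C_{-A_0}(t)-C_{-B_0}(t)\ge\frac1{4h}\,\mathbb E\big[\big((h-|B_0+t|)^+\big)^2\big]\qquad\text{for all }t.\tag{4}$$
*Then a model exists if and only if $C_{-B_0}\le\overline C$.*

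**Remark 1.** If $B_0$ has a density bounded by $f$, the right side of (4) is at most $fh^2/6$. For weights of order $1/n$, bounded price ranges under the bid laws, and fixed $f$, the required spread is therefore $O(n^{-2})$. Theorem 5 is a quantitative, heterogeneous counterpart of the asymptotic result of Mao and Wang (2015) for identical marginals.

## 3. Some examples

### 3.1. The number of options must grow

Fix $k\ge1$, and take three underlyings with $A_i=B_i=X_i$. Let $X_0$ and $X_1$ be uniform on $\{-k,\dots,k\}$. Let $X_2$ equal $\pm\frac12$ with probability $\frac14$ each, and $0$ otherwise.

There is no arbitrage with at most $k$ options on $x_1$. The payoff on $x_1$ of such a portfolio is affine on $[j-\frac12,j+\frac12]$ for at least $k+1$ integers $j\in[-k,k]$. Choose an event $E$ of probability $\frac12$ on which $X_1$ is one of these integers, and an independent fair sign $\sigma$. Put
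$$Y_2=\tfrac12\sigma\mathbf 1_E,\qquad Y_0=-X_1,\qquad Y_1=X_1-Y_2.$$
Then $Y\in H$, and the expected payoff at $Y$ equals the cost of the portfolio.

Now suppose that $Y\in H$ satisfies $(1-\varepsilon)X_i\preceq Y_i\preceq X_i$, and let $d(x)$ be the distance from $x$ to $\mathbb Z$. On $[-k,k]$, the function $d$ has fewer than $4k$ kinks, each of size 2. The call functions of $Y_i$ and $X_i$ differ by at most $\varepsilon k$. Hence $\mathbb Ed(Y_i)\le8\varepsilon k^2$ for $i=0,1$. Since $d(Y_2)\le d(Y_0)+d(Y_1)$ and $\mathbb Ed(Y_2)=\mathbb E|Y_2|\ge(1-\varepsilon)/4$, we get $\varepsilon\ge1/(65k^2)$. Thus Theorem 1 requires
$$k(\varepsilon)\ge(65\varepsilon)^{-1/2}.$$

Some loss is also necessary in Theorem 2. Three fair signs, taken as both bid and ask laws, satisfy (2) because $r_{-i}\ge r_{i+1}$, with indices modulo 3. However, $\sum_i|x_i|\le2$ on $H\cap[-1,1]^3$. So 11 cannot be replaced by a number below $3/2$.

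### 3.2. Two baskets

Fix $k$, and put $M=128(k+1)+1$, $R_j=100^{j+1}M$, and $p_j=2^{-j}/R_j$. Consider assets $y_1,\dots,y_M$ and the two baskets $x=\sum_jy_j$ and $z=\sum_j2^jy_j$.

For each $J\subseteq\{1,\dots,M\}$ with $1\in J$ and $|J|\le k+1$, define a law $P_J$ as follows. Take disjoint events $E_j$ of probability $8p_j$. Put $y_j=R_j\mathbf 1_{E_j}-8\cdot2^{-j}$ for $j\in J$, and $y_j=0$ otherwise.

All bid laws are concentrated at zero except that of $x$. It is $B=\xi-\mathbb E\xi$, where $\xi=R_j/2$ with probability $2p_j$ for each $j$, and $\xi=0$ otherwise. Note that $\mathbb E\xi<1$. The ask curve of each underlying is the maximum of its bid curve and its call functions under the laws $P_J$.

There is no arbitrage with at most $k$ options on $x$. Consider a call on $x$ with strike $t\ge0$ and a positive bid, and let $j$ be least with $R_j/2>t$. The bid is at most $2^{1-j}$. If $j\in J$, the value of this call under $P_J$ is at least $8p_j(R_j/2-8)\ge2^{1-j}$. A put with strike $t\le0$ has bid at most 1, and bid zero if $t\le-1$. Every $P_J$ values it at least at its bid, because $P_J(x\le-4)\ge\frac12$. Thus, for a suitable $J$, the cost of the portfolio is at least its expected payoff under $P_J$.

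Nevertheless, no model exists even when $B$ is replaced by $B/2$. The asks force $\eta_j:=y_j+8\cdot2^{-j}\in[0,R_j]$. Since $\sum_{l<j}R_l\le R_j/16$ and $\sum_l2^l\eta_l=z+8M$,
$$\sum_j2^j\Big(x-\frac{R_j}8\Big)^+\le\sum_j2^j\Big(\sum_{l\ge j}\eta_l-\frac{R_j}{16}\Big)^+\le\Big(2\sum_l2^l\eta_l-\frac{R_1}8\Big)^+\le2z^+.$$
If $B/2\preceq x$, the left side has expectation at least $\sum_j2^j\cdot2p_j(R_j/8-\frac12)\ge M/8$. The asks give $\mathbb Ez^+\le8(k+1)$, which contradicts the choice of $M$. Hence Theorem 1 has no analogue for two baskets, even with $\varepsilon=1/2$.

## 4. Proofs

### 4.1. Preliminaries

We use the following standard facts about centered laws.

- A convex function $C$ is the call function of a centered law if and only if $C(t)-(-t)^+$ is nonnegative and tends to zero as $|t|\to\infty$.
- If $X\preceq X'$, there is a coupling with $\mathbb E[X'\mid X]=X$ (Strassen (1965)).
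- On an atomless space, let $G_X(p)=\sup\{\mathbb E[X\chi]:0\le\chi\le1,\ \mathbb E\chi=p\}$. Then $X\preceq X'$ if and only if $G_X\le G_{X'}$.

The function $G_X$ is concave, vanishes at 0 and 1, and has maximum $\mathbb EX^+$. Therefore
$$\min(p,1-p)\,\mathbb EX^+\le G_X(p)\le\min(p,1-p)\,\|X\|_\infty,\tag{5}$$
where the upper bound uses $\mathbb E[X\chi]=-\mathbb E[X(1-\chi)]$.

Throughout, $a_i=\mathbb EA_i^+=\frac12\mathbb E|A_i|$. We write $\mathcal V_\rho$ for the cone of nonnegative convex piecewise linear functions that vanish on $[-\rho,\rho]$. The first lemma is a standard separation argument.

**Lemma 6.** *Let $\rho\ge0$ and $\eta>0$, and let the $B_i'$ be centered. Assume that $\eta\sum_i\mathbb Ev_i(B_i')\le\sum_i\mathbb Eu_i(A_i)$ for every portfolio with all $v_i\in\mathcal V_\rho$ and nonnegative payoff on $H$. Then there is a random vector $Y$ in $H$ with $Y_i\preceq A_i$ and $\mathbb Ev(Y_i)\ge\eta\,\mathbb Ev(B_i')$ for all $i$ and all $v\in\mathcal V_\rho$.*

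*Proof.* For a continuous function $f$ of at most linear growth on $H$, let $\pi(f)$ be the infimum of $\sum_i(\mathbb Eu_i(A_i)-\eta\mathbb Ev_i(B_i'))$ over portfolios with all $v_i\in\mathcal V_\rho$ and payoff at least $f$. By hypothesis $\pi(0)=0$, so $\pi$ is finite and sublinear.

The Hahn–Banach theorem gives a linear functional $\Phi\le\pi$. It is positive and satisfies $\Phi(1)=1$. Moreover, $\Phi(u(x_i))\le\mathbb Eu(A_i)$ for convex piecewise linear $u$, and $\Phi(v(x_i))\ge\eta\mathbb Ev(B_i')$ for $v\in\mathcal V_\rho$.

By the Riesz theorem, a measure represents $\Phi$ on compactly supported functions. For $R\ge1$, outside $\{\max_i|x_i|\le R\}$ we have $|f|\le K\sum_i(|x_i|-R/2)^+$, with $K$ independent of $R$. The value of $\Phi$ on this bound tends to zero as $R\to\infty$. Hence the measure represents $\Phi$ on every $f$, and we take it as the law of $Y$. ∎

*Normal form.* Consider a portfolio with $v_i\ge0$ and nonnegative payoff on $H$. The polyhedral function $\sum_iu_i$ attains a minimum $c\ge0$ on $H$, at a point $x^\circ$. By optimality, the functions $u_i$ have a common subgradient at the points $x_i^\circ$. Subtracting this common linear term changes neither the payoff on $H$ nor the cost. After separating the cash, we may thus assume
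$$u_i\ge0,\qquad u_i(x_i^\circ)=0,\qquad c+\sum_iu_i(x_i)\ge\sum_iv_i(x_i)\ \text{ on }H.\tag{6}$$
By Jensen's inequality, the cost $W$ of the long side satisfies
$$W:=c+\sum_i\mathbb Eu_i(A_i)\ge c+\sum_iu_i(0).\tag{7}$$

*Slices.* Let $f$ be convex and piecewise linear with minimum value zero. For $\theta>0$, let $I_f(\theta)$ be the closed interval of points at which $f$ has a subgradient in $[-\theta,\theta]$. Put
$$f^\theta(x)=\operatorname{dist}(x,I_f(\theta)),\qquad f^{[\alpha,\beta]}=\int_\alpha^\beta f^\theta\,d\theta.$$
Each $f^\theta$ is convex and 1-Lipschitz, with at most two kinks. It decreases with $\theta$ and vanishes for large $\theta$. Integrating the slope of $f$ gives $f=f^{[0,\infty]}$. In particular, $\beta f^\beta\le f$, and $f=f^{[0,\beta]}$ on $I_f(\beta)$.

The next lemma is known; see, e.g., Embrechts, Wang, and Wang (2015).

**Lemma 7.** *Finitely many laws, each supported in an interval of length $h$, have a coupling whose sum is supported in an interval of length $h$.*

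*Proof.* If $Q$ and $Q'$ are quantile functions with oscillation at most $h$, then $Q(p)+Q'(1-p)$ also has oscillation at most $h$, because its two increments have opposite signs. Couple each new variable in this way with the sum of the previous ones. ∎

**Lemma 8.** *Let $Y$ be a random vector in $H$, and let $Y_i\preceq A_i$ and $B_i'\preceq A_i$. Assume that $C_{B_i'}\le C_{Y_i}$ outside the interior of a closed interval $K_i$ of length at most $h$. Then there is a random vector $Z$ with $\mathbb E[Z\mid Y]=Y$ and $B_i'\preceq Z_i\preceq A_i$ such that, conditionally on $Y$, the sum $\sum_iZ_i$ lies in an interval of length $h$. If $B_i'\preceq Y_i$, then $Z_i=Y_i$.*

*Proof.* Give $Z_i$ the call function $\max(C_{Y_i},C_{B_i'})$, and take a martingale coupling of $Y_i$ and $Z_i$. Wherever their call functions agree at a point $t$, conditional Jensen gives $\mathbb E[(Z_i-t)^+\mid Y_i]=(Y_i-t)^+$ almost surely. Hence $Z_i\le t$ on $\{Y_i\le t\}$, and $Z_i\ge t$ on $\{Y_i\ge t\}$.

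Apply this to the endpoints of $K_i$ and to all rational $t\notin K_i$. It follows that $Z_i\in K_i$ when $Y_i\in K_i$, and that $Z_i=Y_i$ otherwise. If $B_i'\preceq Y_i$, the argument applies to every rational $t$ and gives $Z_i=Y_i$. Finally, given $Y$, couple these conditional laws by the quantile construction of Lemma 7, which is measurable in $Y$. ∎

### 4.2. Proof of Theorem 1

The idea is to cut an arbitrary portfolio into pieces according to the size of its slopes. Within a bounded range of slopes, rounding leaves few options. Each piece needs a repair at both ends of its range to keep a nonnegative payoff. Averaging over the position of the cuts makes these repairs cheap, as in the shifting technique of Hochbaum and Maass (1985). Only one piece may use the cash, and for this reason we first exclude short options close to the forward. Lemma 8 restores their bids afterwards.

Fix $\varepsilon\le1/66$. We prove the conclusion with the factor $1-33\varepsilon$, which gives the theorem after rescaling $\varepsilon$. Put
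$$q=1+\varepsilon,\qquad N=\lceil1/\varepsilon\rceil,\qquad\Lambda=14/\varepsilon,\qquad k=\big\lceil4\big(3+\log_q(\Lambda^N/\varepsilon^3)\big)\big\rceil.$$
Then $k=O(\varepsilon^{-2}\log(1/\varepsilon))$. Assume that there is no arbitrage with at most $k$ options on each underlying.

Let $i^*$ maximize $a_i$, and put $D=\sum_{i\ne i^*}\mathbb E|A_i|$ and $\rho=\varepsilon^2D$. The inequality $|x_{i^*}|\le\sum_{i\ne i^*}|x_i|$ holds on $H$ and uses one option per underlying. Hence $\mathbb E|B_{i^*}|\le D$, and
$$\sum_i\mathbb E|B_i|\le2D.\tag{8}$$
If $D=0$, then $Y=0$ is a model. So assume $D>0$.

The first two claims concern a portfolio in the normal form (6) with all $v_i\in\mathcal V_\rho$. The first removes the large slopes.

**Claim 1.** *For all $\beta>0$ and $x\in H$,*
$$c+\sum_i\big(u_i^{[0,\beta]}+4\beta u_i^\beta\big)(x_i)\ge\sum_iv_i^{[0,\beta]}(x_i).$$

The second also removes the small slopes and the cash.

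**Claim 2.** *If $\alpha>0$, $\alpha\ge W/\rho$, and $\beta\ge\Lambda\alpha$, then for all $x\in H$,*
$$\sum_i\big(u_i^{[\alpha,\beta]}+4\beta u_i^\beta\big)(x_i)\ge\sum_iv_i^{[\Lambda\alpha,\beta]}(x_i/q).$$

The third combines the pieces.

**Claim 3.** *Every portfolio with all $v_i\in\mathcal V_\rho$ and nonnegative payoff on $H$ satisfies*
$$\eta\sum_i\mathbb Ev_i(B_i/q)\le\sum_i\mathbb Eu_i(A_i),\qquad\text{where }\eta=\frac{1-\varepsilon}{q^2(1+12\varepsilon)}.$$

We finish the proof before proving the claims. By Claim 3 and Lemma 6, there is $Y^{(1)}$ in $H$ with $Y_i^{(1)}\preceq A_i$ and $\mathbb Ev(Y_i^{(1)})\ge\eta\mathbb Ev(B_i/q)$ for all $v\in\mathcal V_\rho$.

Split the indices greedily into two groups whose sums of $a_i$ differ by at most $a_{i^*}$. Both sums are then at least $D/4$. Hence there is $z\in H$ with $|z_i|\le a_i$ and $\sum_iz_i^+\ge D/4$. Let $Y^{(2)}=\pm z$ with equal probabilities. By (5), $Y^{(2)}_i\preceq A_i$.

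Let $Y$ be the mixture of $Y^{(1)}$ and $Y^{(2)}$ with weights $1-\varepsilon$ and $\varepsilon$. Then $Y_i\preceq A_i$ and $\sum_i\mathbb EY_i^+\ge\varepsilon D/4$. Put $\lambda=(1-\varepsilon)\eta/q\ge1-17\varepsilon$. Since $v(\gamma y)\le\gamma v(y)$ for $\gamma\in[0,1]$ and $v\in\mathcal V_\rho$, we have $\mathbb Ev(Y_i)\ge\mathbb Ev(\lambda B_i)$. By put-call parity,
$$C_{\lambda B_i}(t)\le C_{Y_i}(t)\qquad\text{for }|t|\ge\rho.$$

Apply Lemma 8 with $K_i=[-\rho,\rho]$. It gives $Z$ with $\lambda B_i\preceq Z_i\preceq A_i$, whose sum $R=\sum_iZ_i$ is centered and satisfies $|R|\le2\rho$. Put
$$m_i=\mathbb EZ_i^+,\qquad m=\sum_im_i\ge\varepsilon D/4,\qquad Y_i'=Z_i-\frac{m_i}mR.$$
Then $Y'\in H$ and $|Y_i'-Z_i|\le8\varepsilon m_i$. By (5) and the subadditivity of $X\mapsto G_X$, we have $|G_{Y_i'}-G_{Z_i}|\le8\varepsilon G_{Z_i}$. In other words,
$$(1-8\varepsilon)Z_i\preceq Y_i'\preceq(1+8\varepsilon)Z_i.$$
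Thus each coordinate of $Y'/(1+8\varepsilon)$ lies between $(1-33\varepsilon)B_i$ and $A_i$ in convex order. ∎

It remains to prove the three claims.

*Proof of Claim 1.* The number $d=\sum_iu_i^\beta(x_i)$ is the $\ell_1$-distance from $x$ to the box $\prod_iI_{u_i}(\beta)$. The projection of $x$ onto this box has a coordinate sum of absolute value at most $d$. The box contains $x^\circ\in H$, so we can restore the sum to zero by moving suitable coordinates toward those of $x^\circ$. This gives $y\in H$ in the box with $\|x-y\|_1\le2d$.

At $y$ we have $u_i^{[0,\beta]}=u_i$, so (6) yields
$$c+\sum_i\big(u_i^{[0,\beta]}-v_i^{[0,\beta]}\big)(y_i)\ge0.$$
Each summand is $2\beta$-Lipschitz. Passing from $y$ to $x$ therefore loses at most $4\beta d$. ∎

*Proof of Claim 2.* Put $g_i=u_i^{[\alpha,\beta]}+4\beta u_i^\beta$ and $S=\{i:v_i^{[\Lambda\alpha,\beta]}(x_i/q)>0\}$. If $S$ is empty there is nothing to prove. Otherwise $T:=\sum_{i\in S}|x_i|\ge\rho$, so $W\le\alpha T$.

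Define $y\in H$ as follows. Keep $y_i=x_i$ for $i\in S$. Outside $S$, scale down the coordinates whose sign is opposite to that of $\sum_{i\in S}x_i$ until they exactly offset this sum, and set the others to zero. Every $y_i$ lies between $0$ and $x_i$, and $\|y\|_1\le2T$.

We have $g_i(y_i)\le g_i(0)+g_i(x_i)$ and $u_i^{[0,\alpha]}(y_i)\le u_i^{[0,\alpha]}(0)+\alpha|y_i|$. Also, $u_i^{[0,\alpha]}(0)+g_i(0)\le5u_i(0)$. Claim 1 at $y$, together with (7), gives
$$\sum_{i\in S}v_i^{[0,\beta]}(x_i)\le5W+2\alpha T+\sum_ig_i(x_i)\le7\alpha T+\sum_ig_i(x_i).\tag{9}$$

For $i\in S$ and $\theta\le\Lambda\alpha$, the interval $I_{v_i}(\theta)$ contains $0$ but not $x_i/q$. Hence $v_i^\theta(x_i)\ge(1-1/q)|x_i|\ge\varepsilon|x_i|/2$. Integrating, we get $v_i^{[0,\Lambda\alpha]}(x_i)\ge7\alpha|x_i|$. Subtract these inequalities from (9), and use $v_i^{[\Lambda\alpha,\beta]}(x_i)\ge v_i^{[\Lambda\alpha,\beta]}(x_i/q)$. ∎

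*Proof of Claim 3.* Put the portfolio in normal form. By adding an arbitrarily small amount of cash, we may assume $W>0$.

Round the absolute values of the nonzero slopes of each $u_i$ up, and those of each $v_i$ down, to integer powers of $q$, keeping the zero sets fixed. This preserves convexity and (6), and it changes each function by a factor of at most $q$. It therefore suffices to prove, for the rounded portfolio and its value of $W$, that
$$(1-\varepsilon)P\le(1+12\varepsilon)W,\qquad\text{where }P=\sum_i\mathbb Ev_i(B_i/q).\tag{10}$$
After rounding, the slices of any one function with $\alpha\le\theta\le\beta$ involve at most $2(2+\log_q(\beta/\alpha))$ strikes.

Define the nonincreasing functions
$$U(\theta)=\sum_i\mathbb Eu_i^\theta(A_i),\qquad V(\theta)=\sum_i\mathbb Ev_i^\theta(B_i/q).$$
Then $W=c+\int_0^\infty U$ and $P=\int_0^\infty V$. Fix $j\in\{0,\dots,N-1\}$, and put $\beta_l=(W/\rho)\Lambda^{j+Nl}$ for $l\ge0$.

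Claim 2 with $[\alpha,\beta]=[\beta_l,\beta_{l+1}]$ describes a portfolio with nonnegative payoff and at most $k$ options on each underlying. Its cost is therefore nonnegative:
$$\int_{\Lambda\beta_l}^{\beta_{l+1}}V\le\int_{\beta_l}^{\beta_{l+1}}U+4\beta_{l+1}U(\beta_{l+1}).\tag{11}$$

For the lowest range, put $\theta_*=\varepsilon W/D$, so that $\beta_0/\theta_*=\Lambda^j/\varepsilon^3$. In Claim 1 with $\beta=\beta_0$, decrease the short side to $\sum_iv_i^{[\theta_*,\beta_0]}(x_i/q)$. On the long side, use the following bound, valid on $H$:
$$\sum_iu_i^{[0,\theta_*]}(x_i)\le\sum_iu_i^{[0,\theta_*]}(0)+2\theta_*\sum_{i\ne i^*}|x_i|.$$
The resulting portfolio again has nonnegative payoff and at most $k$ options on each underlying. By Jensen's inequality, the change on the long side costs at most $2\theta_*D$. By (8), $\int_0^{\theta_*}V\le2\theta_*D$. Hence
$$\int_0^{\beta_0}V\le c+\int_0^{\beta_0}U+4\beta_0U(\beta_0)+4\varepsilon W.\tag{12}$$

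Adding (12) and all the inequalities (11), we obtain
$$P-\sum_{l\ge0}\int_{\beta_l}^{\Lambda\beta_l}V\le(1+4\varepsilon)W+4\sum_{l\ge0}\beta_lU(\beta_l).$$
Now average over $j$. The exponents $j+Nl$ run once through the nonnegative integers, so the sum on the left has average at most $P/N$. Since $\beta U(\beta)\le2\int_{\beta/\Lambda}^\beta U$, the sum on the right has average at most $2W/N$. This gives (10). ∎

### 4.3. Proof of Theorem 2

We evaluate a portfolio in two kinds of scenarios. Large moves occur one at a time and are controlled by (2). Small moves occur in batches and are offset by the remaining underlyings.

By Lemma 6 with $\rho=0$, it suffices to show that $\sum_i\mathbb Ev_i(B_i)\le11W$ for every portfolio in the normal form (6) with all $v_i\in\mathcal V_0$. We may assume $a:=\sum_ia_i>0$. Put
$$w_i=(u_i-u_i(0))^+,\qquad c'=c+\sum_iu_i(0),\qquad g_i=v_i-w_i.$$
Each $w_i$ is convex, with $w_i(0)=0$ and $0\le w_i\le u_i$. By (6) and (7),
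$$\sum_iv_i(x_i)\le c'+\sum_iw_i(x_i)\ \text{ on }H,\qquad c'\le W,\qquad\sum_i\mathbb Ew_i(A_i)\le W.\tag{13}$$
Since $B_i\preceq A_i$, it is enough to prove $\sum_i\mathbb Eg_i(B_i)\le10W$.

Define the *size* of a move $b\ne0$ of underlying $i$ by $\zeta_i(b)=(|b|+a_i)/a$, and put $\zeta_i(0)=0$. A move is *large* if its size exceeds $\frac12$, and *small* otherwise. Let $L_1$ and $L_2$ be the contributions of large and small moves to $\sum_i\mathbb E\zeta_i(B_i)$. Since $\mathbb E|B_i|\le2a_i$, we have $L_1+L_2\le3$.

*Large moves.* Let $-r_j(\theta)$ be the left endpoint of $I_{w_j}(\theta)$. Then $r_j$ is nondecreasing with values in $[0,\infty]$, and
$$w_j(-z)=\int_0^\infty(z-r_j(\theta))^+\,d\theta\qquad\text{for }z\ge0.$$
Given $i$ and $b>0$, let $\theta_0$ be a level at which $r_{-i}(\theta)$ crosses $b$, with the convention $r_j(0-)=0$. For $j\ne i$, choose $z_j\in[r_j(\theta_0-),r_j(\theta_0+)]$ with sum $b$. For each $\theta\ne\theta_0$, the differences $z_j-r_j(\theta)$ are either all nonnegative or all nonpositive. Therefore
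$$\sum_{j\ne i}w_j(-z_j)=\int_0^\infty(b-r_{-i}(\theta))^+\,d\theta=:h_i(b).$$
By (13) at $x_i=b$ and $x_j=-z_j$, we get $g_i(b)\le c'+h_i(b)$.

Condition (2) extends to infinite $r_j$ by taking limits. Integrating it over $\theta$ gives
$$\sum_i\mathbb E[h_i(B_i);B_i>0]\le\sum_j\mathbb E[w_j(A_j);A_j<0].$$
The same argument applies to negative moves, with $A_j>0$ on the right. The probabilities of all large moves add up to at most $2L_1$. Hence
$$\sum_i\mathbb E[g_i(B_i);B_i\text{ large}]\le(2L_1+1)W.\tag{14}$$

*Small moves.* Put $\tau=\max(1,2L_2)$. Obtain $Z_i$ from $B_i$ by keeping each small move with probability $1/\tau$ and replacing all other moves by zero. By Lemma 7, applied to the sizes, the $Z_i$ can be coupled so that
$$\zeta:=\sum_i\zeta_i(Z_i)\le L_2/\tau+\tfrac12\le1.$$
Let $S=\{i:Z_i\ne0\}$ and $a_S=\sum_{i\in S}a_i$. Then $|\sum_iZ_i|\le a\zeta-a_S\le\zeta(a-a_S)$. We can therefore complete $x_i=Z_i$, $i\in S$, to a point of $H$ with $|x_j|\le\zeta a_j$ for $j\notin S$.

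By convexity and Jensen's inequality,
$$w_j(x_j)\le\zeta\max\{w_j(a_j),w_j(-a_j)\}\le\zeta\,\mathbb Ew_j(A_j)\qquad\text{for }j\notin S.$$
Thus (13) gives $\sum_ig_i(Z_i)\le(1+\zeta)W$. Taking expectations and multiplying by $\tau$, we obtain
$$\sum_i\mathbb E[g_i(B_i);B_i\text{ small}]\le(\tau+L_2)W.\tag{15}$$

Finally, $L_1+L_2\le3$ implies $2L_1+1+\max(1,2L_2)+L_2\le10$. Adding (14) and (15) completes the proof. ∎

### 4.4. Proofs of Corollaries 3 and 4

*Proof of Corollary 3.* Taking expectations in the sub-replication inequality gives $\ell_k(\kappa)\le\ell(\kappa;1)$ for every $k$.

For the other direction, let $k=k(\varepsilon)$ and fix $L>\ell_{2k}(\kappa)$. Note that $L>(-\kappa)^+$. Define
$$\Gamma(t)=\inf\{\theta L+(1-\theta)\overline C(t'):\ \theta\in[0,1],\ t=\theta\kappa+(1-\theta)t'\}.$$
This function is convex and lies between $(-t)^+$ and $\overline C(t)$, so it is a call function. Quote the basket with $B_0=0$ and $C_{-A_0}=\Gamma$.

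Suppose that this market has an arbitrage with at most $k$ options on each underlying. Its short basket options earn nothing and may be deleted. Each long basket call is dominated by $\theta$ calls of strike $\kappa$ and $1-\theta$ calls of strike $t'$. By (3), the latter are dominated by one call on each asset. If calls of strike $\kappa$ are valued at $L$, these replacements can be made at arbitrarily small extra cost.

We obtain $\gamma\ge0$ and a portfolio of component options, with at most $2k$ options per asset, whose payoff $\varphi$ and cost $p$ satisfy
$$\gamma\Big(\sum_{i=1}^nx_i-\kappa\Big)^++\varphi(x)\ge0\ \text{ on }\mathbb R^n,\qquad\gamma L+p<0.$$
The component market alone has a model, so $\gamma>0$. Then $-\varphi/\gamma$ sub-replicates the basket call with proceeds $-p/\gamma>L$. This contradicts the choice of $L$.

Theorem 1 therefore applies, and gives $\ell(\kappa;1-\varepsilon)\le\Gamma(\kappa)\le L$. Now let $L$ decrease to $\ell_{2k}(\kappa)$.

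The second statement follows in the same way from Theorem 2. A violation of (2) involves only one long basket option, so the replacement leaves three options per asset. ∎

*Proof of Corollary 4.* Write $\ell(\kappa)=\ell(\kappa;1)$. This function is nonincreasing and 1-Lipschitz, and it lies between $(-\kappa)^+$ and $\overline C(\kappa)$. Its greatest convex minorant $\Gamma$ is therefore a call function. The corresponding law lies below $\sum_iX_i$ in convex order for every admissible $X$.

Put $B_0=0$ and $C_{-A_0}=\Gamma$. For $i\ge1$, replace $B_i$ by its equal mixture with the point mass at zero. By Theorem 2, it suffices to verify (2) for these quotes. By reflection, we need only consider $\sigma=1$.

Fix $r_1,\dots,r_n\ge0$, and write $\kappa=r_0\ge0$. With the original $B_i$, put
$$f(\kappa)=\sum_{i=1}^n\mathbb E(B_i-r_{-i})^+-\sum_{j=1}^n\mathbb E(-A_j-r_j)^+.$$
This is convex in $\kappa$, and (1) gives $f\le\ell$ on $[0,\infty)$. Condition (2) follows if $f\le2\Gamma$ there. So let $\kappa=\theta\kappa_1+(1-\theta)\kappa_2$ with $\kappa_1\le\kappa\le\kappa_2$. We must show that
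$$f(\kappa)\le2\theta\ell(\kappa_1)+2(1-\theta)\ell(\kappa_2).$$

- If $\kappa_1\ge0$, this follows from the convexity of $f$.
- If $-\kappa_2\le\kappa_1<0$, put $\theta'=1-\kappa/\kappa_2\in[\theta,2\theta]$. Then $f(\kappa)\le\theta'\ell(0)+(1-\theta')\ell(\kappa_2)$, and $\ell(0)\le\ell(\kappa_1)$.
- If $\kappa_1<-\kappa_2$, then $\theta\le\frac12$ and $\theta\ell(\kappa_1)\ge\theta|\kappa_1|\ge(\kappa_2-\kappa)/2$. Now use $f(\kappa)\le\ell(\kappa)\le\ell(\kappa_2)+\kappa_2-\kappa$. ∎

### 4.5. Proof of Theorem 5

Necessity follows from (3). For sufficiency, realize $A_1,\dots,A_n$ comonotonically. Since $-B_0\preceq\sum_{i\ge1}A_i$, Strassen's theorem gives a random variable $I$ with the law of $-B_0$ such that $\mathbb E[\sum_{i\ge1}A_i\mid I]=I$. Put $Y_0=-I$ and $Y_i=\mathbb E[A_i\mid I]$ for $i\ge1$. Then $Y\in H$ and $Y_i\preceq A_i$ for all $i$.

For $i\ge1$, let $K_i$ be the convex hull of the support of $B_i$. Outside its interior, $C_{B_i}(t)=(-t)^+\le C_{Y_i}(t)$. Lemma 8 with $B_i'=B_i$ gives $Z$ with $Z_0=Y_0$ and $B_i\preceq Z_i\preceq A_i$. We have $\sum_{i\ge1}Z_i=I+R$, where, given $Y$, the variable $R$ is centered and lies in an interval $[-\gamma,h-\gamma]$ with $0\le\gamma\le h$.

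Comparing $R$ with the centered law on the two endpoints shows that, for $d\ge0$,
$$\mathbb E[(R-d)^+\mid Y]\le\frac\gamma h(h-\gamma-d)^+\le\frac{((h-d)^+)^2}{4h}.$$
The same bound holds for $-R$. By Jensen's inequality and put-call parity,
$$0\le C_{I+R}(t)-C_I(t)\le\frac1{4h}\,\mathbb E\big[\big((h-|I-t|)^+\big)^2\big].$$
By (4), $-B_0\preceq I+R\preceq-A_0$. Hence $(-(I+R),Z_1,\dots,Z_n)$ is a model. ∎
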